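\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,paralist}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*\argmin{\arg\min}
\DeclareMathOperator\sgn{sgn}
\def\bb{\mathbf{b}}\def\bg{\mathbf{g}}\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bU{\mathbf{U}}
\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}\def\bgamma{\boldsymbol{\gamma}}
\def\bdelta{\boldsymbol{\delta}}\def\bfeta{\boldsymbol{\eta}}
\def\bve{\boldsymbol{\varepsilon}}\def\btheta{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}\def\bGamma{\boldsymbol{\Gamma}}
\def\bDelta{\boldsymbol{\Delta}}
\let\what\widehat

\begin{document}
\title{A Short Proof of the Error Bounds and Weak Oracle Property of Two-Stage Regularization in High-Dimensional Instrumental Variables Regression}
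\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When endogenous covariates and instruments both outnumber the observations, covariate effects can be estimated by penalizing each stage of two-stage least squares. Lin, Feng, and Li proved estimation, prediction, and model selection guarantees for this procedure by first showing that the fitted design inherits the regularity of the true one. We give a shorter proof in which that step does not occur. The error in the design is treated as part of the noise, and all three of their second-stage theorems follow from one inequality for the score. The argument uses a Gaussian tail bound, H\"older's inequality, and first-order optimality. It also proves more. For $L_1$ regularization, sparsity of the first stage, the restricted eigenvalue condition on the instruments, and the growth restrictions linking the stages are unnecessary, and the rate of estimation improves by the square root of the first-stage sparsity. For concave regularization, the weak oracle property is obtained without a fixed point theorem or a perturbation bound for matrix inverses.
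\end{abstract}

\section{Introduction}
Associations between gene expressions and a complex trait are often distorted by unmeasured confounders. Genetic variants can serve as instruments to remove the distortion, but both the expressions and the variants may be far more numerous than the subjects. For this setting \citet{LFL}, hereafter LFL, introduced two-stage regularization (2SR), in which the covariates are predicted from the instruments by penalized least squares and the response is then regressed on the predictions, again with a penalty. Their main results concern the second stage: estimation and prediction bounds for the Lasso (their Theorem 2), its sign consistency (Theorem 3), and a weak oracle property for concave penalties with a generic first stage (Theorem 4).

The difficulty is that the second-stage design is estimated from the same data. LFL start from the first-stage error bounds of \citet{BRT}. They use these to carry the restricted eigenvalue and irrepresentability conditions over to the fitted design, the latter through a perturbation bound for matrix inverses, and they bound the score by splitting it into six terms. For concave penalties they also invoke Brouwer's fixed point theorem. The other analyses of the two-stage Lasso known to us have the same architecture. \citet{Zhu} verifies a restricted eigenvalue condition for the fitted design, and in the preprint version an incoherence condition as well. \citet{GLT} bound its compatibility constant. Both rely on error bounds for a sparse first stage.

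In this article, we show that neither condition has to be carried over. The score of the second stage equals that of a noiseless regression on the \emph{true} design, plus a remainder controlled by the $L_1$ norms of the coefficients. A suitably tuned Lasso cannot enlarge an $L_1$ norm by more than a constant factor. Applying this fact once in each stage shows that the penalty dominates the remainder, and the usual one-stage arguments then apply to the true design. No bound on the error of the first-stage Lasso coefficients is used, and these coefficients need not even be identifiable. For concave penalties, the minimum signal condition takes over the role of the second norm bound.

Several ingredients come from earlier work. The closest is \citet[proof of Theorem 3]{RT}, who analyze a different estimator, the matrix uncertainty selector, by treating design error as noise proportional to an $L_1$ norm and assuming regularity of the unperturbed design only. A related comparison of Gram matrix error with the tuning parameter appears in \citet[Theorem 2.2]{vdG}. The norm bound is the familiar slow-rate calculation for the Lasso \citep[Chapter 6]{BvdG}, and the cone argument is that of \citet{BRT}. Minimizing on the true support and then checking the other coordinates is the primal--dual witness method \citep{Wai,LW}; the check of local optimality follows \citet{FL}. Our contribution is to combine the optimality conditions and norm bounds of the two stages so that the first-stage theory and the transfer lemmas drop out. None of these works is needed to follow the proofs.

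Sections 2 and 3 recall the model and the estimators. Section 4 states the results and deduces the theorems of LFL from them. Section 5 contains a brief discussion, and the Appendix contains the proofs.

\section{Sparse Instrumental Variables Models}
We observe a response $\by\in\mathbb{R}^n$, an $n\times p$ covariate matrix $\bX$, and an $n\times q$ instrument matrix $\bZ$, related by
\[
\by=\bX\bbeta_0+\bfeta,\qquad\bX=\bZ\bGamma_0+\bE.
\]
All probabilities are conditional on $\bZ$, whose columns have $L_2$ norm $\sqrt n$. The rows of $(\bE,\bfeta)$ are independent copies of a centered normal vector with standard deviations $\sigma_1,\dots,\sigma_{p+1}$ and arbitrary correlations. The $j$th columns of $\bX$, $\bZ$, $\bE$, and $\bGamma_0$ are written $\bx_j$, $\bz_j$, $\bve_j$, and $\bgamma_{0j}$.

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_\infty$, and $\|\cdot\|_{\max}$ are the largest absolute column sum, row sum, and entry, $\|\cdot\|_2$ is the spectral norm, and $\Lambda_{\min}$ is the least eigenvalue. As in LFL, $\|\bGamma_0\|_1\le L$ and $\|\bbeta_0\|_1\le M$ for constants $L,M>0$. Let $S$ be the support of $\bbeta_0$, with $s=|S|\ge1$, and suppose $pq\ge2$. Put
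\[
b_0=\min_{j\in S}|\beta_{0j}|,\qquad\sigma=\max\Bigl(\sigma_{p+1},M\max_{j\le p}\sigma_j\Bigr),\qquad\omega=\sqrt{\frac{\log p+\log q}{n}}.
\]
The Gram matrices of $\bZ$ and of the true design $\bZ\bGamma_0$ are $\bG=n^{-1}\bZ^T\bZ$ and $\bC=\bGamma_0^T\bG\bGamma_0$. The results on model selection presuppose that $\bC_{SS}$ is invertible, and involve
\[
\varphi=\|(\bC_{SS})^{-1}\|_\infty,\qquad\bB=\bC_{S^cS}(\bC_{SS})^{-1}.
\]
Since a spectral radius is at most the $\infty$-norm, and the diagonal entries of $\bC$ are at most $L^2$,
\begin{equation}\label{eq:eig}
1/\varphi\le\Lambda_{\min}(\bC_{SS})\le L^2.
\end{equation}

\section{Regularization Methods}
\emph{Stage} 1. Estimate $\bGamma_0$ by a matrix $\what\bGamma$, and set $\what\bX=\bZ\what\bGamma$ and $\what\bC=n^{-1}\what\bX^T\what\bX$. Under $L_1$ regularization the columns of $\what\bGamma$ are
\begin{equation}\label{eq:first}
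\what\bgamma_j\in\argmin_{\bgamma\in\mathbb{R}^q}\left\{\frac1{2n}\|\bx_j-\bZ\bgamma\|_2^2+\lambda_j\|\bgamma\|_1\right\},\qquad\lambda_j=C\sigma_j\omega>0,
\end{equation}
where $C\ge2\sqrt2$ is a constant. This is the tuning used by LFL.

\emph{Stage} 2. For a penalty function $p_\mu$ with $\mu>0$, estimate $\bbeta_0$ by minimizing
\[
Q(\bbeta)=\frac1{2n}\|\by-\what\bX\bbeta\|_2^2+\sum_{j=1}^pp_\mu(|\beta_j|).
\]
When $Q$ is not convex, a regularized estimator means a local minimizer, as it does in LFL's proof of their Theorem 4.

\section{Theoretical Properties}
We keep the labels that LFL give to their conditions. Each theorem below is followed by the deduction of its counterpart, in which the failure probability $c_1(pq)^{-c_2}$ is obtained with $c_1=2$ and $c_2=1$.

\subsection{$L_1$ Regularization}
In this subsection $\what\bGamma$ is given by \eqref{eq:first} and $p_\mu(x)=\mu x$. Let $\kappa(\bA,k)$ be the largest number $\kappa$ such that $\|\bA\bdelta\|_2\ge\kappa\sqrt n\|\bdelta_J\|_2$ whenever $|J|\le k$ and $\|\bdelta_{J^c}\|_1\le3\|\bdelta_J\|_1$. Let $r$ be the largest number of nonzero entries in a column of $\bGamma_0$. LFL assume the following two conditions, of which we need only the second.\medskip

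(C1) $\kappa(\bZ,r)\ge\kappa_1>0$.

(C2) $\kappa(\bZ\bGamma_0,s)\ge\kappa_2>0$.

\begin{thm}[Estimation and prediction loss]\label{thm:est}
Suppose that Condition (C2) holds and $\mu\ge576CL\sigma\omega$. With probability at least $1-2/(pq)$, every minimizer $\what\bbeta$ of $Q$ satisfies
\[
\|\what\bbeta-\bbeta_0\|_1\le6\,\frac{s\mu}{\kappa_2^2},\qquad\|\what\bX(\what\bbeta-\bbeta_0)\|_2^2\le\frac94\,\frac{ns\mu^2}{\kappa_2^2}.
\]
\end{thm}

Theorem 2 of LFL asserts these bounds with 64 in place of $6$ and $9/4$. It assumes in addition Condition (C1) and a growth restriction on $rs\max_j\lambda_j$, and takes
\begin{equation}\label{eq:mu}
\mu=c_0L\sigma\omega\sqrt r/\kappa_1
\end{equation}
for some constant $c_0$. Now $r\ge1$ because $\bGamma_0\ne\bzero$, and testing (C1) on a coordinate vector gives $\kappa_1\le1$. Hence \eqref{eq:mu} with $c_0=576C$ is admissible in Theorem \ref{thm:est}, and their theorem follows. Our smallest admissible $\mu$ removes the factor $\sqrt r/\kappa_1$ from their $L_1$ rate.

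For model selection, the relevant assumption is an irrepresentability condition of the kind studied by \citet{ZY}.\medskip

(C3) $\|\bB\|_\infty\le1-\alpha$ for a constant $0<\alpha\le1$.

\begin{thm}[Model selection consistency]\label{thm:sel}
Suppose that Condition (C3) holds, $\mu\ge576CL\sigma\omega/\alpha$, and $b_0>2\varphi\mu/(2-\alpha)$. With probability at least $1-2/(pq)$, every minimizer $\what\bbeta$ of $Q$ satisfies
\begin{compactenum}[\indent(a)]
\item $\sgn(\what\bbeta)=\sgn(\bbeta_0)$, and
\item $\|\what\bbeta-\bbeta_0\|_\infty\le2\varphi\mu/(2-\alpha)$.
\end{compactenum}
\end{thm}

The choice \eqref{eq:mu} with $c_0=576C/\alpha$ gives Theorem 3 of LFL, which asserts (a) and (b) for some minimizer under the same signal condition, together with Condition (C1) and another growth restriction.

\subsection{General Regularization}
Now let $\what\bGamma$ be any estimator and write $\rho_\mu=p_\mu/\mu$. The conditions are as follows.\medskip

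(C4) With probability at least $1-\pi_0$, $\|\what\bGamma-\bGamma_0\|_1\le e_1$ and $\max_jn^{-1}\|\bZ(\what\bgamma_j-\bgamma_{0j})\|_2^2\le e_2$.

(C5) The function $\rho_\mu$ is nondecreasing and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its right derivative at zero, $\rho'(0+)\in(0,\infty)$, does not depend on $\mu$.

(C6) For constants $0<\alpha\le1$, $0\le\nu\le1/2$, and $c\ge1$,
\[
\|\bB\|_\infty\,\rho_\mu'(b_0/2)\le(1-\alpha)\rho'(0+),\qquad\|\bB\|_\infty\le cn^\nu.
\]
LFL also require $\rho_\mu'$ to increase with $\mu$, which we do not use.

\begin{thm}[Weak oracle property]\label{thm:gen}
Suppose that Conditions (C4)--(C6) hold with $e_1\le6L$. Let $c_0=160c/\{\alpha\rho'(0+)\}$, and suppose that
\[
\mu\ge c_0L\max(\sigma,M)\,n^\nu\max(\omega,\sqrt{e_2}),\qquad b_0\ge\frac72\varphi\mu\rho'(0+).
\]
With probability at least $1-\pi_0-2/(pq)$, $Q$ has a local minimizer $\what\bbeta$ such that
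\begin{compactenum}[\indent(a)]
\item $\sgn(\what\bbeta)=\sgn(\bbeta_0)$, and
\item $\|\what\bbeta-\bbeta_0\|_\infty\le\frac74\varphi\mu\rho'(0+)$.
\end{compactenum}
\end{thm}

Theorem 4 of LFL has the same tuning, signal condition, and conclusion. In place of $e_1\le6L$ it assumes
\begin{equation}\label{eq:growth}
\mu_0\equiv\Lambda_{\min}(\bC_{SS})-\mu\tau_0>0,\qquad s(2Le_1+e_2)\le\min\left\{\frac{\alpha}{(4-\alpha)\varphi},\frac{\mu_0^2}{4s}\right\},
\end{equation}
where
\[
\tau_0=\sup_{\|\btheta-\bbeta_{0S}\|_\infty\le b_0/2}\ \max_j\ \limsup_{\substack{x_1,x_2\to|\theta_j|\\x_1<x_2}}\frac{\rho_\mu'(x_1)-\rho_\mu'(x_2)}{x_2-x_1}
\]
measures the local concavity of the penalty. By \eqref{eq:eig}, assumption \eqref{eq:growth} gives $2Le_1\le L^2/3$, so that $e_1\le L/6$ and their theorem follows. LFL's proof also addresses strictness of the local minimum, although their statement does not. We recover this from \eqref{eq:growth} at the end of the Appendix.

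Neither their theorem nor ours can hold for global minimizers in general. To see this, let $\what\bGamma=\bGamma_0$, $\what\bX=(\bz_1,\bz_2,(\bz_1+\bz_2)/4)$ with $\bz_1^T\bz_2=0$, and $\bbeta_0=(1,1,0)^T$. Take the minimax concave penalty $p_\mu'(x)=(\mu-x/4)_+$ with $\mu=1/10$. All the hypotheses hold for large $n$. Yet if $\bbeta$ satisfies (a) and (b), then $(\beta_1-\beta_2,0,4\beta_2)^T$ has the same fit and a smaller penalty, because $|\beta_1-\beta_2|<4\mu<\min(\beta_1,\beta_2)$.

\section{Discussion}
The second stage of 2SR needs only two things from the first: that $\|\what\bGamma\|_1$ be of order $L$, and that the entries of $\bG(\what\bGamma-\bGamma_0)$ be small. The Lasso supplies both for any instrument matrix. Theorems \ref{thm:est} and \ref{thm:sel} therefore cover highly correlated or duplicated instruments and first stages with many small effects, provided that the true design satisfies (C2) or (C3). Normality enters only through the event \eqref{eq:event}, so the proofs extend to sub-Gaussian errors.

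The sample size still matters: the $L_1$ bound in Theorem \ref{thm:est} is small only when $s\mu/\kappa_2^2$ is, and the minimum signal conditions restrict $s$ through $sb_0\le M$. We have not optimized the numerical constants. As in LFL, the theoretical tuning parameters depend on unknown quantities.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section*{Appendix: Proofs}
\addtocounter{section}{1}
\setcounter{equation}{0}

\subsection{Two Lemmas}
The entries of $\bxi=\by-\bZ\bGamma_0\bbeta_0=\bfeta+\bE\bbeta_0$ are independent centered normal variables with standard deviation at most $2\sigma$. A standard normal variable exceeds $2\sqrt{\log(pq)}$ in absolute value with probability at most $(pq)^{-2}$. By a union bound over $(p+1)q$ variables, the event
\begin{equation}\label{eq:event}
\|n^{-1}\bZ^T\bxi\|_\infty\le4\sigma\omega,\qquad\|n^{-1}\bZ^T\bve_j\|_\infty\le2\sigma_j\omega\quad(j=1,\dots,p)
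\end{equation}
has probability at least $1-2/(pq)$. We work on this event throughout, and the rest of the argument is deterministic.

\begin{lem}\label{lem:norm}
Let $\what\btheta$ minimize $(2n)^{-1}\|\bb-\bA\btheta\|_2^2+\lambda\|\btheta\|_1$, where $\lambda>0$. If $\bg=n^{-1}\bA^T(\bb-\bA\btheta_0)$ satisfies $\|\bg\|_\infty\le3\lambda/4$, then $\|\what\btheta\|_1\le7\|\btheta_0\|_1$.
\end{lem}

\begin{proof}
The squared loss lies above its tangent at $\btheta_0$, so optimality gives
\[
\lambda\|\what\btheta\|_1-\lambda\|\btheta_0\|_1\le\bg^T(\what\btheta-\btheta_0)\le\tfrac34\lambda(\|\what\btheta\|_1+\|\btheta_0\|_1).\qedhere
\]
\end{proof}

Write $\bU(\bbeta)=n^{-1}\what\bX^T(\by-\what\bX\bbeta)$ for the second-stage score, and put
\[
\bD=\bG(\what\bGamma-\bGamma_0),\qquad t=8L(4\sigma\omega+M\|\bD\|_{\max}).
\]

\begin{lem}\label{lem:score}
If $\|\what\bGamma\|_1\le7L$, then $\|\bU(\bbeta_0)\|_\infty\le t$ and $\|\what\bC-\bC\|_{\max}\le t/M$. Consequently, for every $\bdelta\in\mathbb{R}^p$,
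\begin{equation}\label{eq:key}
\bU(\bbeta_0+\bdelta)=\bv-\bC\bdelta,\qquad\text{where}\quad\|\bv\|_\infty\le t(1+\|\bdelta\|_1/M).
\end{equation}
\end{lem}

\begin{proof}
Apply H\"older's inequality to each entry of the identities
\[
\bU(\bbeta_0)=\what\bGamma^T(n^{-1}\bZ^T\bxi-\bD\bbeta_0),\qquad\what\bC-\bC=\what\bGamma^T\bD+\bD^T\bGamma_0,
\]
and then of $\bv=\bU(\bbeta_0)-(\what\bC-\bC)\bdelta$.
\end{proof}

In each proof below, $\bdelta=\what\bbeta-\bbeta_0$, $\bU=\bU(\what\bbeta)$, and $\bv$ is the corresponding remainder in \eqref{eq:key}.

\subsection{Proof of Theorem \ref{thm:est}}
Since $C\ge2\sqrt2$, we have $2\sigma_j\omega\le3\lambda_j/4$, and Lemma \ref{lem:norm} gives $\|\what\bGamma\|_1\le7L$. The $j$th column of $\bD$ is
\[
n^{-1}\bZ^T\bve_j-n^{-1}\bZ^T(\bx_j-\bZ\what\bgamma_j).
\]
Both terms have $L_\infty$ norm at most $\lambda_j$, the second by the optimality conditions for \eqref{eq:first}. Thus Lemma \ref{lem:score} applies with
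\begin{equation}\label{eq:t}
t\le8L(4+2C)\sigma\omega\le32CL\sigma\omega.
\end{equation}
In particular $\|\bU(\bbeta_0)\|_\infty\le t\le\mu/18$. A second application of Lemma \ref{lem:norm} gives $\|\what\bbeta\|_1\le7M$, whence $\|\bdelta\|_1\le8M$ and $\|\bv\|_\infty\le9t\le\mu/2$.

By optimality, $\bU$ is a subgradient of $\mu\|\cdot\|_1$ at $\what\bbeta$, so $\bdelta^T\bU\ge\mu(\|\bdelta_{S^c}\|_1-\|\bdelta_S\|_1)$. Multiplying $\bC\bdelta=\bv-\bU$ and $\what\bC\bdelta=\bU(\bbeta_0)-\bU$ by $\bdelta^T$ therefore yields
\begin{equation}\label{eq:cone}
0\le\max(\bdelta^T\bC\bdelta,\,\bdelta^T\what\bC\bdelta)\le\frac\mu2(3\|\bdelta_S\|_1-\|\bdelta_{S^c}\|_1).
\end{equation}
Hence $\|\bdelta_{S^c}\|_1\le3\|\bdelta_S\|_1$, and Condition (C2) gives
\[
\kappa_2^2\|\bdelta_S\|_1^2/s\le\bdelta^T\bC\bdelta\le\tfrac32\mu\|\bdelta_S\|_1.
\]
It follows that $\|\bdelta_S\|_1\le3s\mu/(2\kappa_2^2)$. Both assertions follow, since \eqref{eq:cone} implies $\|\bdelta\|_1\le4\|\bdelta_S\|_1$ and $\|\what\bX\bdelta\|_2^2\le\frac32n\mu\|\bdelta_S\|_1$.\qed

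\subsection{Proof of Theorem \ref{thm:sel}}
Let $\what\bbeta$ be any minimizer of $Q$ on the subspace $V=\{\bbeta\colon\bbeta_{S^c}=\bzero\}$. For $\bdelta\in V$, the two blocks of \eqref{eq:key} can be written as
\begin{equation}\label{eq:blocks}
\bdelta_S=(\bC_{SS})^{-1}(\bv_S-\bU_S),\qquad\bU_{S^c}=\bv_{S^c}-\bB(\bv_S-\bU_S).
\end{equation}
The first stage is unchanged, so \eqref{eq:t} gives $t\le\alpha\mu/18$. Lemma \ref{lem:norm}, applied to the columns of $\what\bX$ in $S$, again gives $\|\bdelta\|_1\le8M$, and so $\|\bv\|_\infty\le9t\le\alpha\mu/2$. Optimality on $V$ gives $\|\bU_S\|_\infty\le\mu$. By \eqref{eq:blocks} and Condition (C3),
\[
\|\bdelta\|_\infty\le\Bigl(1+\frac\alpha2\Bigr)\varphi\mu\le\frac{2\varphi\mu}{2-\alpha}<b_0,\qquad\|\bU_{S^c}\|_\infty\le(2-\alpha)\frac{\alpha\mu}2+(1-\alpha)\mu<\mu.
\]
The first bound proves (a) and (b) for $\what\bbeta$. The second completes the optimality conditions on $\mathbb{R}^p$, so $\what\bbeta$ minimizes $Q$. All minimizers of $Q$ have the same fitted values, by strict convexity of the loss in these values, and hence the same score $\bU$. Since $\|\bU_{S^c}\|_\infty<\mu$, they all lie in $V$, and the argument applies to each of them.\qed

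\subsection{Proof of Theorem \ref{thm:gen}}
Work also on the event in Condition (C4). Then $\|\what\bGamma\|_1\le L+e_1\le7L$, and $\|\bD\|_{\max}\le\sqrt{e_2}$ by the Cauchy--Schwarz inequality. So Lemma \ref{lem:score} applies with $t\le40L\max(\sigma,M)\max(\omega,\sqrt{e_2})$. Writing $m=\mu\rho'(0+)$, we obtain from the assumptions on $\mu$ and $b_0$ that
\begin{equation}\label{eq:small}
t\le\frac{\alpha m}{4cn^\nu}\le\frac m4\le\frac{b_0}{14\varphi}.
\end{equation}
Since $M\ge sb_0$,
\begin{equation}\label{eq:h}
h\equiv\|\what\bC_{SS}-\bC_{SS}\|_2\le\frac{st}M\le\frac t{b_0}\le\frac1{14\varphi}.
\end{equation}
By \eqref{eq:eig}, $\what\bC_{SS}$ is positive definite. The penalty is continuous and bounded below, so $Q$ attains its minimum on $V$ at some point $\what\bbeta$. Taking one-sided derivatives there gives
\begin{equation}\label{eq:stat}
|U_j|\le\mu\rho_\mu'(|\what\beta_j|)\le m\qquad(j\in S),
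\end{equation}
where $\rho_\mu'(0)$ means $\rho'(0+)$. Using $\|\bdelta\|_1/M\le\|\bdelta\|_\infty/b_0$ in \eqref{eq:key}, we find from \eqref{eq:blocks} and \eqref{eq:small} that
\[
\|\bdelta\|_\infty\le\varphi\Bigl(m+t+\frac{t\|\bdelta\|_\infty}{b_0}\Bigr)\le\frac54\varphi m+\frac1{14}\|\bdelta\|_\infty.
\]
Thus $\|\bdelta\|_\infty\le\frac{35}{26}\varphi m<\frac74\varphi m\le b_0/2$, which proves (a) and (b).

It follows that $\|\bv\|_\infty\le3t/2$. Also $|\what\beta_j|\ge b_0/2$ for $j\in S$, so $\|\bU_S\|_\infty\le\mu\rho_\mu'(b_0/2)$ by \eqref{eq:stat} and concavity. By \eqref{eq:blocks}, \eqref{eq:small}, and Condition (C6),
\[
\|\bU_{S^c}\|_\infty\le(1+cn^\nu)\frac{3t}2+(1-\alpha)m\le\Bigl(1-\frac\alpha4\Bigr)m.
\]
Choose $m'$ with $\|\bU_{S^c}\|_\infty<m'<m$. Let $\bbeta$ be sufficiently close to $\what\bbeta$, and let $\bbeta'$ be its projection onto $V$. Then $|U_j(\bbeta')|<m'$ and $p_\mu(|\beta_j|)-p_\mu(0)\ge m'|\beta_j|$ for all $j\notin S$. Convexity of the squared loss gives
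\begin{equation}\label{eq:local}
Q(\bbeta)\ge Q(\bbeta')+\sum_{j\notin S}\{m'-|U_j(\bbeta')|\}|\beta_j|\ge Q(\bbeta')\ge Q(\what\bbeta).
\end{equation}
Hence $\what\bbeta$ is a local minimizer on $\mathbb{R}^p$.\qed

\medskip\noindent\emph{Remark on strictness.} Assume also \eqref{eq:growth}, and put $e=2Le_1+e_2$ and $\bDelta=\what\bGamma-\bGamma_0$. The identity
\[
\what\bC-\bC=\bDelta^T\bG\bGamma_0+\bGamma_0^T\bG\bDelta+\bDelta^T\bG\bDelta
\]
and $\|\bG\|_{\max}\le1$ give $h\le se$. If $e\le1$, as is tacitly used in the last display of the proof of LFL's Lemma S.1, then $h^2\le s^2e$. For arbitrary $e$, multiply $c_0$ by the constant $\max(1,L^2)$. This divides the last bound in \eqref{eq:h} by the same constant, so $h\le1$ by \eqref{eq:eig}, and again $h^2\le h\le s^2e$. In either case \eqref{eq:growth} gives $h\le\mu_0/2$, and so $\Lambda_{\min}(\what\bC_{SS})>\mu\tau_0$. By the definition of $\tau_0$, the restriction of $Q$ to $V$ is then strictly convex near $\what\bbeta$. Thus the last inequality in \eqref{eq:local} is strict unless $\bbeta'=\what\bbeta$, and the middle one is strict unless $\bbeta=\bbeta'$. The local minimum is therefore strict.

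\end{document}
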